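\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\KDL}{\mathsf{KDL}}
\newcommand{\DTML}{\mathsf{DTML}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Hf}{\mathsf{H}_{\mathrm{fin}}}
\newcommand{\Lp}{\mathcal{L}^{+}}
\newcommand{\Lk}{\mathcal{L}_{\KDL}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ba}{{\bar\alpha}}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\bg}{{\bar\gamma}}
\newcommand{\Kab}{K^{\ba}_{\bb}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Knowledge, Diffusion and Learning in Social Networks of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic of \emph{Knowledge, Diffusion and Learning} ($\KDL$) describes
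agents who observe and influence their network neighbors. By an embedding in
dynamic term-modal logic, it is known to have a complete and decidable system
for each fixed number of agents. This paper removes the fixed number. We add
one static operator to $\KDL$ and give two axiom systems in the extended
language. The first is strongly complete for the class of all networks, finite
or infinite. The second adds a rule with a decidable side condition, and is
weakly complete for the class of all finite networks. Both logics are
decidable in triply exponential time, and a formula satisfiable in a finite
network is satisfiable with four-fold exponentially many agents. Given an
unlimited supply of two-valued features, the two logics differ, both are
\textsc{3ExpTime}-complete, and four exponentials are needed, all of this
already for the original $\KDL$ language.
\end{abstract}

\section{Introduction}

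Logics for social networks aim to state laws about the spread of opinions and
information among linked agents. Such laws seldom depend on how many agents
there are. Accordingly, the logic of \emph{Knowledge, Diffusion and Learning}
($\KDL$) of Christoff, Hansen and Proietti \cite{CHP} speaks of ``me'' and
``my neighbors'', and its formulas may be evaluated in networks of any size.
Its characteristic operation is the \emph{learning update}, through which each
agent finds out which of her neighbors satisfy some given formulas.

Finding a complete system for $\KDL$ was left open in \cite{CHP}. Occhipinti
Liberman and Rendsvig \cite[Thm.~1]{LR} settled the question for each fixed
number $n$ of agents. They translate $\KDL$ into \emph{dynamic term-modal
logic} ($\DTML$, \cite{ALR}) and obtain a system $\mathsf{F}_n$ that is sound,
strongly complete and decidable for the images of the $n$-agent models. Both
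the translation and the system depend on $n$. The result thus allows a search
for finite countermodels, but it gives neither a proof system nor a decision
procedure for the laws that hold for every $n$.

The goal of this paper is to supply both. After adding one static operator to
$\KDL$, we axiomatize validity over all finite networks and validity over all
networks. We show that both are decidable in triply exponential time, and that
finite countermodels never need more than four-fold exponentially many agents.
With infinitely many two-valued features, both bounds are optimal up to a
polynomial in the top exponent. For finite networks our completeness result is
weak, as it must be, since compactness fails. The results cover $\KDL$ and its
extension, not the full quantified language of $\DTML$. Over all finite
networks, that language contains the first-order theory of finite graphs,
which is not recursively enumerable.

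Sec.~\ref{sec:models} reviews related work and introduces models and
languages. It also shows that finite and infinite networks obey different
laws, and that the translation into $\DTML$ cannot be made independent of $n$.
Sec.~\ref{sec:results} contains the technical results, which lead up to
Theorem~\ref{thm:main}. Sec.~\ref{sec:final} closes with open questions.

\section{Models and Languages for Learning in Social Networks}
\label{sec:models}

Earlier completeness results in this area may be sorted by how they treat the
set of agents. One group fixes a finite set in advance. What an agent observes
about her neighbors can then be spelled out name by name, which yields
reduction axioms. This is the approach of \cite{BCRS} to threshold dynamics
and of \cite{LR} to $\KDL$. A second group works with the indexical hybrid
languages of \cite{SLG}, which do not fix the agents. Here, static logics are
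axiomatized in \cite{Sano,BF}, diffusion without knowledge is axiomatized in
\cite{CH}, and \cite{CHP} gives a tableau system for a fragment of $\KDL$. We
know of no completeness or decidability result for full $\KDL$ without a fixed
number of agents.

Our language is of the second kind. Its new operator quantifies over the
worlds that agree with the present one on certain \emph{sets of neighbors}. It
is thereby a relative of the guarded quantifiers of \cite{ABN} and the
dependence modalities of \cite{BvB}. Here, however, the values compared are
subsets of one common set, so they can be combined and ordered by inclusion.
This is what makes finiteness matter.

\subsection{Epistemic Networks and Comparison Operators}

Fix a countably infinite set $Nom$ of nominals and a countable set of
features, each with a finite non-empty set of values. An \textbf{atom} $p$
states that a certain feature has a certain value. The length $|\varphi|$ of a
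formula includes the value sets of the features it mentions. In
Secs.~\ref{sec:size} and \ref{sec:lower} we assume infinitely many two-valued
features, and use their atoms as independent propositional letters.

\begin{definition}
A \textbf{model} is a tuple $M=(A,W,(N_w)_{w\in W},\sim,g,V)$ with non-empty
sets $A$ of agents and $W$ of worlds, where
\begin{enumerate}
\item each $N_w$ is an irreflexive and symmetric relation on $A$;
\item each $\sim_a$ is an equivalence relation on $W$, and $w\sim_a v$ implies
$N_w(a)=N_v(a)$, where $N_w(a)$ is the set of neighbors of $a$ at $w$;
\item $g:Nom\to A$, and $V$ gives each feature one value at each pair $(w,a)$.
\end{enumerate}
$\All$ is the class of all models and $\Fin$ the class of those with $A$
finite.
\end{definition}

So $\Fin$ is the union of the classes of $n$-agent models treated one at a
time in \cite{LR}.

\begin{definition}
With $i\in Nom$, the \textbf{language} $\Lp$ is given by
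\[
\varphi::=p\mid i\mid\neg\varphi\mid\varphi\wedge\varphi\mid @_i\varphi\mid
N\varphi\mid\Kab\varphi\mid[d]\varphi\mid[\ell]\varphi .
\]
Here $\ba,\bb$ are tuples of formulas of the same length, the \textbf{arity}
of the operator. A \textbf{learning update} $\ell$ is a finite set of
formulas. A \textbf{dynamic transformation} $d$ is a finite list of formulas,
called guards, each with an instruction that gives new values to finitely many
features. The operator of arity $0$ is written $K$, and $\Lk$ is the fragment
in which all arities are $0$. Formulas without $[d]$ and $[\ell]$ are
\textbf{static}.
\end{definition}

The members of $\ba$, $\bb$ and $\ell$ and the guards of $d$ count as
subformulas. Duals are written $\hat N$ and $\hat K^{\ba}_{\bb}$. Operations
are applied to tuples componentwise.

\begin{definition}
Let $\ext{\alpha}_{w,a}=\{b\in N_w(a):M,w,b\models\alpha\}$.
\textbf{Satisfaction} is given by $V$ for atoms, by the usual Boolean clauses,
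and by
\[
\begin{array}{lcl}
M,w,a\models i&\text{ iff }&g(i)=a,\\
M,w,a\models @_i\varphi&\text{ iff }&M,w,g(i)\models\varphi,\\
M,w,a\models N\varphi&\text{ iff }&\ext{\varphi}_{w,a}=N_w(a),\\
M,w,a\models\Kab\varphi&\text{ iff }&M,v,a\models\varphi\text{ for all }
 v\sim_a w\text{ with }\ext{\bb}_{v,a}=\ext{\ba}_{w,a},\\
M,w,a\models[\dagger]\varphi&\text{ iff }&M^{\dagger},w,a\models\varphi
 \qquad(\dagger=d,\ell).
\end{array}
\]
$M^d$ arises from $M$ by executing, at each $(w,a)$, the instruction of the
first true guard, if there is one. $M^\ell$ arises by keeping a link
$w\sim_a v$ iff $\ext{\gamma}_{w,a}=\ext{\gamma}_{v,a}$ for all
$\gamma\in\ell$.
\end{definition}

Both operations yield models with the same agents. On $\Lk$ this is the
semantics of $\KDL$ as presented in \cite{LR}. There, guards must be pairwise
inconsistent, so that their order is immaterial. For each atom $p$ there is a
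Boolean combination $d(p)$ of $p$ and the guards, of polynomial size, that
holds in $M$ exactly where $p$ holds in $M^d$.

The formula $K^{\alpha}_{\beta}\varphi$ reads ``$\varphi$ holds in each of my
alternatives in which my $\beta$-neighbors are exactly those who are in fact
$\alpha$''. We abbreviate
\[
\alpha\sqsubseteq\beta:=N(\alpha\to\beta),\qquad
\alpha\sqsubset\beta:=(\alpha\sqsubseteq\beta)\wedge
\hat N(\beta\wedge\neg\alpha).
\]

\subsection{Learning and Network Size}\label{sec:size}

A \textbf{star} on a set $S$ is a model with agents $S\cup\{a\}$ whose only
edges, in every world, join the center $a$ to the members of $S$. The relation
$\sim_a$ is universal, and all other agents have the identity relation.

\begin{example}[Shrinking Circles]\label{ex:shrink}
Let $p$ and $r$ stand for having heard one of two rumors. Consider the $\Lk$
formula
\[
(p\sqsubset r)\wedge K\bigl((p\sqsubset r)\to[\{p\}]\hat K(r\sqsubset p)\bigr)
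\wedge K\bigl((r\sqsubset p)\to[\{r\}]\hat K(p\sqsubset r)\bigr).
\]
Whenever the agent learns who has heard the rarer rumor, she finds it possible
that the other is rarer still. Applying the last two conjuncts in turn gives
an infinite, strictly decreasing chain of sets of neighbors. So the formula
has no model in $\Fin$. It is satisfiable in the star on $\mathbb N$ whose
worlds are all the ways of giving $p$ and $r$ infinite extensions in
$\mathbb N$.
\end{example}

The next proposition explains why we need a new operator.

\begin{proposition}
No term-modal formula $\xi(x)$, with constants read rigidly, is equivalent to
$[\{p\}]\hat K r$ over $\Fin$.
\end{proposition}

\begin{proof}
Term-modal formulas are built from atoms $p(y)$, $N(y,z)$ and $y\doteq z$ by
connectives, quantifiers over agents and operators $K_y$. Treat constants as
free variables, and let $\xi$ have $k$ variables. Take $|S|=2k+2$. Let $M$ be
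the star on $S$ with worlds $(X,e)$, for $X\subseteq S$ of size $k+1$ and
$e\in\{0,1\}$. At $(X,e)$, the extension of $p$ is $X$, and that of $r$ is
$\{a\}$ if $e=1$ and empty otherwise. Other features are constant. Obtain $M'$
by deleting one world $(X_0,1)$. Then $[\{p\}]\hat K r$ holds of $a$ at
$(X_0,0)$ in $M$, but not in $M'$.

Say that a world $(X,e)$ of $M$ with an assignment $h$ to the $k$ variables
\emph{matches} a world $(X',e)$ of $M'$ with an assignment $h'$ if some
permutation $\tau$ of the agents fixes $a$ and sends $X$ to $X'$ and $h$ to
$h'$. By induction, matching pairs agree on the subformulas of $\xi$. Only the
step for the knowledge of $a$ needs comment. A world of $M'$ is matched using
$\tau^{-1}$. A world $(Y,e')$ of $M$ is matched by $(\tau Y,e')$, unless this
is the deleted world. In that case, compose $\tau$ with a swap of a member of
$X_0$ and a member of $S\setminus X_0$, both outside the range of $h'$. Hence
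$\xi$ has the same value at $(X_0,0)$ in both models.\qed
\end{proof}

Every $\DTML$ formula is equivalent to a static one \cite{ALR}. So no
translation of $\KDL$ into $\DTML$ over the same models works for all $n$ at
once.

\section{Axiomatizing and Deciding \textsf{KDL} without a Fixed Agent Set}
\label{sec:results}

We first present the axiom systems. We then define finite objects called
certificates, and show that consistent formulas have certificates and that
certificates yield models. Lower bounds come last. Throughout,
$\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

Three ideas come from elsewhere. The rule for finite networks expresses the
size-change principle of Lee, Jones and Ben-Amram \cite{LJB}, which is akin to
the trace condition on cyclic proofs \cite{BS}. The game of
Sec.~\ref{sec:cert}, its solution, and the even splitting in
Lemma~\ref{lem:real} adapt the \emph{capacity game} of Bertrand, Dewaskar,
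Genest, Gimbert and Godbole \cite{BDGGG}. Lemma~\ref{lem:random} uses the
probabilistic method for finite models, due to Gurevich and Shelah \cite{GS}
and applied to the guarded fragment by Fiuk \cite{Fiuk}.

\subsection{Axiom Systems}

A \textbf{term} $b(\bar x)$ is a Boolean combination of placeholders $\bar x$
and nominals. An \textbf{invariant} $\eta(\bar x)$ is an expression of one of
the forms
\[
i,\qquad @_ij,\qquad \hat N b(\bar x),\qquad
K^{b_1(\bar x),\dots,b_k(\bar x)}_{\bg}\psi ,
\]
or the negation of one, where $\bg$ and $\psi$ contain no placeholders.

\begin{definition}
The system $\Hs$ consists of the following.
\begin{enumerate}
\item Tautologies and modus ponens; distribution and necessitation for $N$,
each $@_i$ and each $\Kab$; replacement of provably equivalent subformulas;
axioms stating that each feature has exactly one value.
\item The network axioms $@_ii$, \ $\neg @_i\varphi\leftrightarrow
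@_i\neg\varphi$, \ $i\wedge\varphi\to @_i\varphi$, \
$@_i@_j\varphi\leftrightarrow @_j\varphi$, \ $@_i\varphi\to N@_i\varphi$, \
$\varphi\to N\hat N\varphi$ \ and \ $i\to N\neg i$.
\item The comparison axioms, with $\eta$ any invariant:
\[
\begin{array}{ll}
\mathsf{Ref}\quad&K^{\ba}_{\ba}\varphi\to\varphi\\[2pt]
\mathsf{Ext}&\bigwedge_jN(\alpha_j\leftrightarrow\gamma_j)\to
 (\Kab\varphi\leftrightarrow K^{\bg}_{\bb}\varphi)\\[2pt]
\mathsf{Inv}&\eta(\ba)\to\Kab\,\eta(\bb)
\end{array}
\]
\item Reduction axioms stating that $[d]$ and $[\ell]$ commute with $\neg$,
$\wedge$, $@_i$ and $N$, together with $[\dagger]i\leftrightarrow i$, \
$[\ell]p\leftrightarrow p$, \ $[d]p\leftrightarrow d(p)$ and
\[
[d]\Kab\varphi\leftrightarrow K^{[d]\ba}_{[d]\bb}[d]\varphi,\qquad
[\ell]\Kab\varphi\leftrightarrow
K^{\ell,\,[\ell]\ba}_{\ell,\,[\ell]\bb}[\ell]\varphi ,
\]
where $\ell$ is listed in the same order in both indices.
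\end{enumerate}
\end{definition}

For finite networks we must exclude descents like that of
Example~\ref{ex:shrink}. In its simplest form, the rule that does so infers
$\neg\chi$ from
$\chi\to(\alpha\sqsubset\beta)\wedge\hat K^{\alpha}_{\beta}\chi$. The general
form follows several sets through several cases.

\begin{definition}
A \textbf{descent diagram} is a finite directed graph with a finite index set
$J$ and, for each node $u$, relations
${\succ_u}\subseteq{\succeq_u}\subseteq J\times J$. It is required that for
every infinite path $u_0\to u_1\to\cdots$ there are $k$ and
$y_k,y_{k+1},\ldots\in J$ with $y_j\succeq_{u_j}y_{j+1}$ for all $j\ge k$ and
$y_j\succ_{u_j}y_{j+1}$ for infinitely many $j$.

The system $\Hf$ extends $\Hs$ with the rule $\mathsf{Desc}$. Given a descent
diagram, formulas $\chi_u$ and $J$-indexed tuples $\ba^u,\bb^u$, its premises
are
\[
\chi_u\to\bigwedge_{y\succeq_uz}(\alpha^u_z\sqsubseteq\beta^u_y)\wedge
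\bigwedge_{y\succ_uz}(\alpha^u_z\sqsubset\beta^u_y)\wedge
\bigvee_{u\to v}\hat K^{\ba^u}_{\bb^v}\chi_v
\]
for all nodes $u$. Its conclusion is $\neg\chi_u$, for any node $u$.
\end{definition}

The condition on paths is size-change termination, which is decidable
\cite{LJB}. So derivations are finite and can be checked effectively. As
usual, rules are applied to theorems, and a set of formulas is consistent if
no finite conjunction of its members is refutable.

\begin{proposition}\label{prop:sound}
$\Hs$ is sound for $\All$, and $\Hf$ is sound for $\Fin$.
\end{proposition}

\begin{proof}
We check $\mathsf{Inv}$ and $\mathsf{Desc}$; the rest is immediate from the
semantics. Let $v\sim_aw$ and $\ext{\bb}_{v,a}=\ext{\ba}_{w,a}$. Since
$N_v(a)=N_w(a)$ and nominals are rigid,
$\ext{b(\bb)}_{v,a}=\ext{b(\ba)}_{w,a}$ for every term $b$. Moreover, $v$ and
$w$ have the same $\sim_a$-class. So $\eta(\ba)$ holds at $(w,a)$ iff
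$\eta(\bb)$ holds at $(v,a)$.

Suppose the premises of $\mathsf{Desc}$ are valid in $\Fin$ and $\chi_{u_0}$
holds at $(w_0,a)$ in a model from $\Fin$. The last conjunct yields an
infinite path $(u_j)$ and worlds $w_j\sim_aw_0$ with $\chi_{u_j}$ true at
$(w_j,a)$ and $\ext{\bb^{u_{j+1}}}_{w_{j+1},a}=\ext{\ba^{u_j}}_{w_j,a}$. Take
$(y_j)_{j\ge k}$ for this path. The finite sets
$\ext{\beta^{u_j}_{y_j}}_{w_j,a}$ decrease, and do so strictly infinitely
often. This is impossible.\qed
\end{proof}

\begin{proposition}\label{prop:static}
Every formula $\varphi$ is provably equivalent in $\Hs$ to a static one.
Moreover, a static formula equivalent to $\varphi$ over $\All$ can be computed
in polynomial time, if repeated subformulas are shared.
\end{proposition}

\begin{proof}
If $\psi$ and the formulas in $\dagger$ are static, induction on $\psi$ with
the reduction axioms makes $[\dagger]\psi$ provably equivalent to a static
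formula. Replacement then removes the dynamic operators from the inside out.

For a sequence $\epsilon$ of updates, define a static $\psi^\epsilon$ that
holds exactly where $\psi$ holds after $\epsilon$. The map fixes nominals and
commutes with $\neg,\wedge,@_i,N$. It fixes atoms if $\epsilon$ is empty, and
\[
p^{\epsilon\ell}=p^\epsilon,\quad p^{\epsilon d}=d(p)^\epsilon,\quad
([\dagger]\psi)^\epsilon=\psi^{\epsilon\dagger},\quad
(\Kab\psi)^\epsilon=K^{\bg,\ba^\epsilon}_{\bg,\bb^\epsilon}\psi^\epsilon .
\]
Here $\bg$ lists $\xi^{\epsilon'}$ for each prefix $\epsilon'\ell$ of
$\epsilon$ and each $\xi\in\ell$. The \emph{context} of an occurrence in
$\varphi$ is the sequence of updates in whose scope it lies, where the
formulas inside $\dagger$ have the same context as $[\dagger]\psi$. There are
at most $|\varphi|$ contexts. To translate $\varphi$, we only translate each
occurrence in its own context, and each atom in each context. Each of these
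takes polynomially many new symbols.\qed
\end{proof}

\subsection{States, Games and Certificates}\label{sec:cert}

Until the end of Sec.~\ref{sec:build}, fix a static formula $\varphi$ and a
finite, subformula-closed set $\Sigma\ni\varphi$ of static formulas. Let $I$
be the set of nominals in $\Sigma$, counting $i$ as a subformula of $@_i\psi$.
We assume that $\Sigma$ contains $@_ij$ for all $i,j\in I$, and all atoms of
the features it mentions. Let $m\ge2$ bound $|\Sigma|$ and all arities, and
put
\[
q=2^m,\qquad C=m2^{mq}.
\]

A \textbf{type} is a subset of $\Sigma$ that respects $\neg$ and $\wedge$ and
contains exactly one atom of each feature mentioned. It is \textbf{named} if
it contains a nominal. For a Boolean combination $\gamma$ of members of
$\Sigma$, $\|\gamma\|$ is the set of types that make $\gamma$ true. We first
describe single worlds.

\begin{definition}
A \textbf{profile} is a pair $(t,U)$ of a type and a set of types such that,
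for $N\psi\in\Sigma$, $N\psi\in t$ iff $U\subseteq\|\psi\|$. It is named if
$t$ is. Profiles $(t,U)$ and $(t',U')$ are \textbf{linked} if $t'\in U$ and
$t\in U'$. A \textbf{scene} is a set $\Gamma$ of profiles such that
\begin{description}
\item[S1] if $(t,U)\in\Gamma$ and $s\in U$, some profile in $\Gamma$ of type
$s$ is linked to $(t,U)$;
\item[S2] for each $i\in I$, exactly one $(t_i,U_i)\in\Gamma$ has $i\in t_i$,
and $t_i\notin U_i$;
\item[S3] for $@_i\psi\in\Sigma$ and $(t,U)\in\Gamma$, $@_i\psi\in t$ iff
$\psi\in t_i$.
\end{description}
\end{definition}

Next we record what an agent knows about sets of her neighbors. A
\textbf{table} $c$ over a set $S$ gives, for each $\theta=\Kab\psi\in\Sigma$
of arity $k$, a relation $c_\theta\subseteq\PP(S)^k$. Informally,
$\bar X\in c_\theta$ says that $\psi$ holds in all alternatives where $\bb$
has extension $\bar X$. A table over at most $q$ elements is determined by at
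most $C$ bits, its \emph{entries}. A map $h:S\to S'$ sends $c$ to the table
$hc$ over $S'$, with $\bar Y\in(hc)_\theta$ iff $h^{-1}\bar Y\in c_\theta$.
Note that $h'(hc)=(h'h)c$.

Let $Z=\PP(\{1,\dots,m\})\times\PP(I)$, so $|Z|\le q^2$. An index tuple $\ba$
from $\Sigma$ maps types into $Z$ by
$\pi_\ba(s)=(\{j:\alpha_j\in s\},\,s\cap I)$.

\begin{definition}
A \textbf{state} $\sigma=(t,U,c)$ is a profile together with a table over $U$
such that, for each $\theta=\Kab\psi\in\Sigma$,
\begin{description}
\item[T1] $\theta\in t$ iff $U\cap\|\ba\|\in c_\theta$;
\item[T2] if $U\cap\|\bb\|\in c_\theta$, then $\psi\in t$.
\end{description}
Such a $\theta$ is a \textbf{demand} of $\sigma$ if $\theta\notin t$. A state
$(t',U',c')$ \textbf{answers} the demand if $\psi\notin t'$, the types $t$ and
$t'$ contain the same formulas $i$ and $@_ij$, and
\[
\pi_\ba(U)=\pi_\bb(U'),\qquad\pi_\ba c=\pi_\bb c'.
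\]
\end{definition}

The \textbf{game} on a set $\GG$ of states is played from some
$\sigma_0\in\GG$. In round $j$, Spoiler picks a demand $\theta_j$ of
$\sigma_j=(t_j,U_j,c_j)$, and Builder picks an answer $\sigma_{j+1}\in\GG$. A
player who cannot move loses. If $\theta_j=\Kab\psi$, write $\out_j$ for the
restriction of $\pi_\ba$ to $U_j$, and $\inn_{j+1}$ for the restriction of
$\pi_\bb$ to $U_{j+1}$. These two maps have the same range. A \textbf{thread}
of a finite or infinite play is a sequence of sets $Y_j\subseteq Z$, one for
each demand played, with
\[
\out_j^{-1}(Y_j)\subseteq\inn_j^{-1}(Y_{j-1})\qquad(j\ge1).
\]
It \textbf{drops} at $j$ if the inclusion is strict. Builder wins an infinite
play iff none of its threads drops infinitely often.

\begin{definition}
A \textbf{$\GG$-scene} is a scene consisting of profiles of states in $\GG$.
The set $\GG$ is a \textbf{certificate} if $\varphi$ is in the type of one of
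its states, and
\begin{description}
\item[C1] the profile of each state in $\GG$ belongs to a $\GG$-scene;
\item[C2] each demand of each state in $\GG$ has an answer in $\GG$.
\end{description}
It is \textbf{finitary} if, in addition,
\begin{description}
\item[C3] Builder wins the game on $\GG$ from each state in $\GG$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:game}
From each state, one player has a finite-memory winning strategy in the game
on $\GG$, and the winner can be computed in time $\exp_3(O(m))$. There is a
bound $B=\exp_3(O(m))$ such that, if Builder wins, she has a winning strategy
under which no thread drops more than $B$ times.
\end{lemma}

\begin{proof}
A B\"uchi automaton reading the pairs $(\sigma_j,\theta_j)$ can guess a thread
and check that it drops infinitely often. It stores only $\theta_j$, $Y_j$ and
one bit, so it has $k=\exp_2(O(m))$ states. There is an equivalent
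deterministic parity automaton with $2k^kk!$ states and $O(k)$ priorities
\cite[Thm.~3.10]{Pit}. Since $|\GG|\le2^{m+q+C}$, its product with the game is
a parity game with at most $v=\exp_3(O(m))$ positions. Such a game is
positionally determined and solvable in time $v^{O(k)}=\exp_3(O(m))$
\cite{Zie}.

Let Builder follow a positional winning strategy in the product, and put
$B=v2^{q^2}$. If a thread drops more than $B$ times, then at two drops $j<j'$
Builder faces the same position and $Y_j=Y_{j'}$. Repeating the part between
them forever gives a play that follows her strategy and has a thread with
infinitely many drops. This is a contradiction.\qed
\end{proof}

\begin{proposition}\label{prop:decide}
Whether there is a certificate, and whether there is a finitary one, can be
decided in time $\exp_3(O(m))$.
\end{proposition}

\begin{proof}
Start with all states, and repeatedly delete those at which one of the
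required conditions C1--C3 fails for the current set. The conditions on a
state are monotone in $\GG$, so no member of a certificate of the required
kind is ever deleted. Accept iff some remaining type contains $\varphi$. There
are $\exp_3(O(m))$ states and at most $2^{q2^q}$ scenes, so the bound follows
from Lemma~\ref{lem:game}.\qed
\end{proof}

\subsection{From Consistent Formulas to Certificates}

\begin{proposition}\label{prop:cert}
If $\varphi$ is $\Hs$-consistent, there is a certificate. If it is
$\Hf$-consistent, there is a finitary certificate.
\end{proposition}

\begin{proof}
Work in the system in question. For a type $s$, let $\delta_s$ be the
conjunction of its members and the negations of the other members of $\Sigma$.
Put $\delta_X=\bigvee_{s\in X}\delta_s$. For a maximal consistent set
$\Delta$, define $\sigma(\Delta)=(t,U,c)$ by
\[
t=\Delta\cap\Sigma,\qquad U=\{s:\hat N\delta_s\in\Delta\},\qquad
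\bar X\in c_\theta\text{ iff }
K^{\delta_{X_1},\dots,\delta_{X_k}}_{\bb}\psi\in\Delta,
\]
for $\theta=\Kab\psi$. Each Boolean combination $\gamma$ of members of
$\Sigma$ is provably equivalent to $\delta_{\|\gamma\|}$, and
$N\delta_U\in\Delta$. With $\mathsf{Ext}$, this gives, for such combinations,
\begin{equation}\label{eq:read}
\hat N\gamma\in\Delta\text{ iff }U\cap\|\gamma\|\ne\emptyset,\qquad
K^{\bg}_{\bb}\psi\in\Delta\text{ iff }U\cap\|\bg\|\in c_\theta .
\end{equation}
So $(t,U)$ is a profile. Taking $\bg=\ba$ gives T1, and taking $\bg=\bb$ gives
T2 by $\mathsf{Ref}$. Let $\GG$ be the set of all states $\sigma(\Delta)$. One
of their types contains $\varphi$. As $\sigma(\Delta)$ is determined by
finitely many formulas, each $\sigma\in\GG$ has a formula $\chi_\sigma$ such
that $\chi_\sigma\in\Delta$ iff $\sigma(\Delta)=\sigma$.

\emph{C1.} Given $\Delta$, consider the maximal consistent sets that contain
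the same formulas $@_i\xi$ as $\Delta$. By the network axioms, the canonical
relation for $N$ is symmetric and does not lead out of this family. This gives
S1 for the set of their profiles. By the same axioms,
$\{\xi:@_i\xi\in\Delta\}$ is the unique member of the family that contains
$i$, and it contains $N\neg i$. This gives S2 and S3.

\emph{C2.} Let $\theta=\Kab\psi$ be a demand of $\sigma(\Delta)=(t,U,c)$. As
$\Kab$ is a normal modality, some maximal consistent $\Delta'$ contains
$\neg\psi$ and every $\xi$ with $\Kab\xi\in\Delta$. By $\mathsf{Inv}$,
$\eta(\ba)\in\Delta$ iff $\eta(\bb)\in\Delta'$, for every invariant $\eta$.
Write $\sigma(\Delta')=(t',U',c')$. Then $t$ and $t'$ agree on the formulas
$i$ and $@_ij$.

For $Y\subseteq Z$, let $b_Y(\bar x)$ be the term saying that the set of
indices of the true placeholders, paired with the set of true nominals from
$I$, lies in $Y$. Thus $\|b_Y(\ba)\|=\pi_\ba^{-1}(Y)$, and likewise for $\bb$.
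By (\ref{eq:read}), the invariants $\hat Nb_{\{z\}}(\bar x)$ give
$\pi_\ba(U)=\pi_\bb(U')$. The invariants with upper index
$b_{Y_1}(\bar x),\dots,b_{Y_k}(\bar x)$ likewise give
$\pi_\ba c=\pi_\bb c'$. So $\sigma(\Delta')$ answers $\theta$.

\emph{C3, for $\Hf$.} The argument for C2 applies to every $\Delta$ containing
$\chi_\sigma$. Hence $\chi_\sigma$ provably implies the disjunction of
$\hat K^{\ba}_{\bb}\chi_{\sigma'}$ over the answers $\sigma'\in\GG$ to
$\theta$. Write $\ba^*$ for the tuple $(b_Y(\ba))_{Y\subseteq Z}$. By
$\mathsf{Inv}$, $K^{\ba^*}_{\bb^*}\xi$ implies $\Kab K^{\bb^*}_{\bb^*}\xi$,
which implies $\Kab\xi$ by $\mathsf{Ref}$. Therefore
\begin{equation}\label{eq:step}
\vdash\chi_\sigma\to\bigvee\bigl\{\hat K^{\ba^*}_{\bb^*}\chi_{\sigma'}:
\sigma'\in\GG\text{ answers the demand }\theta\text{ of }\sigma\bigr\}.
\end{equation}

Suppose Builder does not win from some state. Fix a finite-memory winning
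strategy for Spoiler from there. We define a diagram. A node $u$ consists of
$\theta_{j-1}$, $\sigma_j$, $\theta_j$ and Spoiler's memory, for some round
$j\ge1$ of a play following the strategy. Edges lead to the nodes that result
from Builder's possible answers. Spoiler is never stuck, so every answer
results in a node. The graph is finite, and it is non-empty by C2.

Let $J=\PP(Z)$ and $\chi_u=\chi_{\sigma_j}$. Let $\bb^u=\bb^*$ for the lower
index $\bb$ of $\theta_{j-1}$, and $\ba^u=\ba^*$ for the upper index $\ba$ of
$\theta_j$. Put $Y\succeq_uY'$ if
$\out_j^{-1}(Y')\subseteq\inn_j^{-1}(Y)$, and $Y\succ_uY'$ if this inclusion
is strict. Each infinite path is a tail of a play won by Spoiler, and so
carries a thread with infinitely many drops. Hence we have a descent diagram.
The premises of $\mathsf{Desc}$ are provable by (\ref{eq:read}) and
(\ref{eq:step}). So $\neg\chi_u$ is provable for each node $u$, although
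$\chi_u$ belongs to a maximal consistent set. This contradiction proves
C3.\qed
\end{proof}

\subsection{From Certificates to Models}\label{sec:build}

We first build a single $\sim_a$-class over a set $S$ of neighbors. A
\textbf{labeling} is a map $f$ from $S$ onto a set of types. Its
\textbf{cells} are the sets $f^{-1}(s)$, and a cell is named if $s$ is.

For finite $S$ there are two obstacles. Cells may run out of agents, which C3
will prevent. Also, the same subset of $S$ may recur in unrelated worlds that
make conflicting claims about it. We prevent this by choosing one table over
$S$ in advance.

For a set $U$ of types and a map $\pi:U\to Z$, call $s\in U$ \textbf{shared}
if another member of $U$ has the same image. Call $X\subseteq U$ \textbf{old}
if it is a preimage under $\pi$, and \textbf{new} otherwise.

\begin{lemma}\label{lem:random}
Let $S$ be finite, and let the integer $L$ satisfy
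\begin{equation}\label{eq:L}
2^L>2^{2q+C+1}(m|S|+2mq+C).
\end{equation}
Let $f_0$ be a labeling of $S$ and $c_0$ a table over its range. Then there is
a table $P$ over $S$ with $f_0P=c_0$ and the following property. Let
$f:S\to U$ be a labeling, $\pi:U\to Z$ a map and $c$ a table over $U$, such
that the cell of each shared type has at least $L$ members. If
$\pi c=(\pi f)P$, then some permutation $\tau$ of $S$ satisfies
$\pi f\tau=\pi f$ and $(f\tau)P=c$.
\end{lemma}

\begin{proof}
On tuples of unions of cells of $f_0$, define $P$ as $c_0$ prescribes. Choose
all other entries by independent fair coins.

Fix $(f,\pi,c)$ satisfying the condition on cell sizes. We first select many
candidates for $\tau$, without looking at the coins. Let $\tau$ be uniformly
distributed among the permutations with $\pi f\tau=\pi f$. If $X$ is new, then
$f^{-1}X$ cuts some fiber of $\pi f$ into two parts of size at least $L$. So
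$(f\tau)^{-1}X$ equals any given set with probability at most
$\binom{2L}{L}^{-1}\le2^{-L}$.

Put $T=2^{L-2q-1}$. We can successively select such permutations
$\tau_1,\dots,\tau_T$ so that, for new $X$, the set $(f\tau_r)^{-1}X$ is
neither a union of cells of $f_0$ nor a union of cells of an earlier
$f\tau_{r'}$. Indeed, at each step at most $T2^q$ sets are forbidden and at
most $2^q$ sets are new. So a random choice fails with probability at most
$T2^{2q-L}=1/2$.

Let $E_r$ be the event that $(f\tau_r)P$ and $c$ agree on all tuples with a
new component. Since $f$ is onto, $E_r$ prescribes the outcomes of at most $C$
distinct coins. By the selection, different $r$ concern disjoint sets of
coins. So all $E_r$ fail with probability at most
$(1-2^{-C})^T\le2^{-T2^{-C}}$. There are at most $2^{m|S|+2mq+C}$ triples
$(f,\pi,c)$. By (\ref{eq:L}) and the union bound, there is a $P$ such that,
for every triple under consideration, some $E_r$ holds.

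Finally, if $\pi c=(\pi f)P$, then $\pi c=\pi((f\tau_r)P)$. This says that $c$
and $(f\tau_r)P$ also agree on all tuples of old sets.\qed
\end{proof}

\begin{definition}
Let $\GG$ be a certificate, $\sigma_0=(t_0,U_0,c_0)\in\GG$, and $f_0:S\to U_0$
a labeling. A \textbf{realization} of $(\sigma_0,f_0)$ is a set
$F\ni(\sigma_0,f_0)$ of pairs $(\sigma,f)$, with $\sigma=(t,U,c)\in\GG$ and
$f:S\to U$ a labeling, each of which satisfies:
\begin{description}
\item[R1] $t$ and $t_0$ contain the same formulas $i$ and $@_ij$, and
$f(b)\cap I=f_0(b)\cap I$ for all $b\in S$;
\item[R2] for $\theta=\Kab\psi\in\Sigma$, we have $\theta\in t$ iff
$\psi\in t'$ for all $((t',U',c'),f')\in F$ with
$f'^{-1}\|\bb\|=f^{-1}\|\ba\|$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:real}
Let $\GG,\sigma_0,f_0$ be as above, and put $\lambda=q^{2B+2}$.
\begin{enumerate}
\item Suppose that $\GG$ is finitary, $S$ is finite, $L$ satisfies
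(\ref{eq:L}), and all unnamed cells of $f_0$ have at least $\lambda L$
members. Then there is a finite realization in which all unnamed cells have at
least $L$ members.
\item Suppose that all unnamed cells of $f_0$ are infinite. Then there is a
realization in which all unnamed cells are infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
In case 1, fix Builder's strategy from Lemma~\ref{lem:game}. In case 2, fix
any strategy that always answers. To each finite play
$\sigma_0\theta_0\cdots\sigma_r$ following the strategy we will attach a
labeling $f_r:S\to U_r$. We do this so that, for a single table $P$ and along
every play,
\begin{equation}\label{eq:glue}
f_rP=c_r,\qquad\inn_{r+1}f_{r+1}=\out_rf_r .
\end{equation}
The set $F$ of all pairs $(\sigma_r,f_r)$ is then a realization, and it is
finite if $S$ is. Indeed, R1 follows from the definition of answers and the
second equation. For R2, let $\theta\in t$. By T1,
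$f^{-1}\|\ba\|\in P_\theta$. So any pair as in R2 has
$U'\cap\|\bb\|\in c'_\theta$, and $\psi\in t'$ by T2. If $\theta\notin t$,
Builder's answer to $\theta$ provides a pair as in R2 with $\psi\notin t'$.

Below, ``shared'', ``old'' and ``new'' refer to the map $\inn_{r+1}$. Named
types are never shared: this map records nominals, and by C1, S1 and S2 each
nominal lies in at most one member of $U_{r+1}$.

\emph{Case 1.} We first fix the cell sizes. Let $\mu_0(s)=|f_0^{-1}(s)|$, and
extend weights additively to sets. Obtain $\mu_{j+1}$ by dividing each total
$\mu_j(\out_j^{-1}(z))$ as evenly as possible, in integers, among the types in
$\inn_{j+1}^{-1}(z)$. Named types keep positive weight. We claim that
$\mu_r(s)\ge L$ for each unnamed $s\in U_r$.

Put $X_r=\{s\}$ and, going backwards, $Y_j=\inn_{j+1}(X_{j+1})$ and
$X_j=\out_j^{-1}(Y_j)$. Each $X_j$ is a non-empty set of unnamed types, so
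$\mu_0(X_0)\ge\lambda L$. The sets $Y_0,\dots,Y_{r-1}$ form a thread. Hence
$X_{j+1}=\inn_{j+1}^{-1}(Y_j)$ for all but at most $B+1$ values of $j$, and
for these $j$ we have $\mu_{j+1}(X_{j+1})=\mu_j(X_j)$. For an exceptional $j$,
some $z\in Y_j$ has total at least $\mu_j(X_j)/q$, and $X_{j+1}$ contains one
of the at most $q$ types that divide this total. So
$\mu_{j+1}(X_{j+1})\ge\lfloor\mu_j(X_j)/q^2\rfloor$. The claim follows by the
choice of $\lambda$.

Now take $P$ from Lemma~\ref{lem:random}. Suppose $f_r$ has cell sizes $\mu_r$
and $f_rP=c_r$. Choose any $f:S\to U_{r+1}$ with cell sizes $\mu_{r+1}$ and
$\inn_{r+1}f=\out_rf_r$. By the claim, $f$ is onto and its shared types have
cells of size at least $L$. Moreover,
\[
\inn_{r+1}c_{r+1}=\out_rc_r=(\out_rf_r)P=(\inn_{r+1}f)P .
\]
So Lemma~\ref{lem:random} gives $\tau$ such that $f_{r+1}=f\tau$ satisfies
(\ref{eq:glue}). Its cell sizes are still $\mu_{r+1}$.

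\emph{Case 2.} Treat the finite plays one at a time, in order of length. At
each stage, $P$ is defined just on the tuples of unions of cells of one of the
labelings chosen so far, starting with $f_0P=c_0$. These labelings generate a
finite partition of $S$ into blocks. We define $f_{r+1}$ on each non-empty
fiber $(\out_rf_r)^{-1}(z)$. If $\inn_{r+1}^{-1}(z)$ has one member, use that
type. Otherwise the fiber is a union of unnamed cells, and so contains an
infinite block. Split this block into infinite pieces, one for each type in
$\inn_{r+1}^{-1}(z)$, and give the rest of the fiber one of these types.

The preimage of any new set now cuts a block. So $P$ is still undefined on
tuples with such a component, and we define it there as $c_{r+1}$ prescribes.
On tuples of old sets, $f_{r+1}P$ and $c_{r+1}$ already agree, because
$\inn_{r+1}c_{r+1}=\out_rc_r$. Entries that are never defined are chosen
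arbitrarily.\qed
\end{proof}

It remains to combine such classes into one model, with one set of agents.

\begin{proposition}\label{prop:model}
If there is a certificate, then $\varphi$ is satisfiable. If there is a
finitary certificate, then $\varphi$ has a model with at most $\exp_4(O(m))$
agents and finitely many worlds.
\end{proposition}

\begin{proof}
We treat the finitary case first. Fix a $\GG$-scene $\Gamma_0$ in which some
type contains $\varphi$. Let $\nu=q2^q$, which bounds the number of profiles.
For an integer $L$ chosen below, put $L_j=(2\nu\lambda)^{m-j}L$ for
$0\le j\le m$.

\emph{Agents.} Take one agent for each named profile of $\Gamma_0$, and for
$i\in I$ let $g(i)$ be the one whose type contains $i$. Add disjoint pools
$A_0,\dots,A_m$ of $2\nu L_0$ agents each. Nominals outside $I$ are
interpreted arbitrarily. Then $|A|\le\kappa L$, where $\kappa=\exp_4(O(m))$
does not depend on $L$. Let $L$ be the least positive integer satisfying
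(\ref{eq:L}) with $\kappa L$ in place of $|S|$. Then
$|A|\le\exp_4(O(m))$, and (\ref{eq:L}) holds for every $S\subseteq A$, also
with any larger integer in place of $L$.

\emph{Worlds.} Each world has a level $j\le m$ and a $\GG$-scene. It assigns
profiles from this scene to some agents in $g(I)\cup A_0\cup\dots\cup A_j$,
called \emph{active}, so that
\begin{enumerate}
\item[(a)] for $i\in I$, the profile containing $i$ is assigned to $g(i)$ and
to no one else;
\item[(b)] each unnamed profile is assigned to more than $L_j$ agents.
\end{enumerate}
Two distinct agents are neighbors iff both are active and their profiles are
linked. Active agents get the feature values in their types, and all other
values are arbitrary.

If $a$ has profile $(t,U)$, then the types of her neighbors are exactly those
in $U$, and each unnamed one occurs at least $L_j$ times. This follows from
S1, (a) and (b), given that by S2 no named profile is linked to itself. By S3
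and (a), each type in the scene contains $@_ii'$ iff $g(i)=g(i')$.

Begin with one world of level $0$ and scene $\Gamma_0$, using the pool $A_0$.
Let $w$ have level $j<m$. Let $a$ be active at $w$, and not the agent for whom
$w$ was created. Put $S=N_w(a)$, let $f_0$ give the types at $w$ of the
members of $S$, and choose $\sigma_0\in\GG$ with the profile of $a$.
Lemma~\ref{lem:real} gives a finite realization $F$ whose unnamed cells have
at least $2\nu L_{j+1}$ members. The pair $(\sigma_0,f_0)$ is represented by
$w$. For every other pair $(\sigma,f)\in F$, create for $a$ a world of level
$j+1$. Its scene is a $\GG$-scene containing the profile $\rho$ of $\sigma$,
and profiles from it are assigned as follows.
\begin{itemize}
\item Agent $a$ gets $\rho$.
\item Each cell $f^{-1}(s)$ is divided as evenly as possible among the
profiles of type $s$ linked to $\rho$. These exist by S1.
\item Each $g(i)\notin S\cup\{a\}$, for $i\in I$, gets the profile containing
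$i$.
\item Each unnamed profile not linked to $\rho$ gets $L_{j+1}+1$ agents from
$A_{j+1}$.
\end{itemize}
By R1 and S3, two nominals share a profile in this scene iff they name the
same agent. By R1, the agents in $S\cup\{a\}$ keep their nominals. So the
assignment is well defined and satisfies (a), and the cell sizes give (b). If
$g(i)\notin S$, then no type in the range of $f$ contains $i$, so the profile
containing $i$ is not linked to $\rho$. Hence the neighbors of $a$ in the new
world are exactly the members of $S$.

Let $w$ and these new worlds form one $\sim_a$-class. For fixed $a$, the
classes so formed are disjoint. All remaining classes are singletons. This
defines a model with finitely many worlds.

\emph{Truth.} The depth of a formula is the nesting depth of the operators
$\Kab$, counting nesting inside indices. We claim that if $w$ has level $j$,
$a$ is active at $w$, and $\xi\in\Sigma$ has depth at most $m-j$, then $\xi$
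holds at $(w,a)$ iff it belongs to the type of $a$ at $w$. Use induction on
$\xi$. Atoms, nominals and connectives are immediate. The case of $@_i$ is S3,
and the case of $N$ follows from the description of neighbors above.

Let $\xi=\Kab\psi$. Then $j<m$, so the $\sim_a$-class of $w$ represents a
realization. Its worlds have level at most $j+1$, and $a$ and her neighbors
are active in all of them. Let $v$ be the world representing $((t,U,c),f)$. By
the induction hypothesis, $\ext{\ba}_{v,a}=f^{-1}\|\ba\|$ and
$\ext{\bb}_{v,a}=f^{-1}\|\bb\|$, and $\psi$ holds at $(v,a)$ iff $\psi\in t$.
So the claim for $\xi$ is R2. As $\varphi$ has depth at most $m$, it holds of
some agent at the first world.

For a certificate that need not be finitary, use infinite pools, give
infinitely many agents to every unnamed profile, and apply case 2 of
Lemma~\ref{lem:real}. The argument is otherwise the same.\qed
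\end{proof}

\subsection{Encoding Computations by Learning Updates}\label{sec:lower}

For the lower bounds, we use sets of neighbors as registers.

\begin{definition}
A \textbf{program} has a finite set $R$ of registers and finitely many oracle
symbols $O$, each with a fixed list $\ell_O$ of registers. A \textbf{test} is
a Boolean combination of calls $O(\ell_O)$ and statements $b\ne\emptyset$,
where $b$ is a Boolean combination of registers. The program has finitely many
lines, starting with line $0$, each of one of the forms
\begin{center}
guess $r$ and go to $j'$;\quad if $e$ go to $j'$ else to $j''$;\quad
fork to $j'$ and $j''$;\quad reject,
\end{center}
where $r\in R$ and $e$ is a test. When it is run on a non-empty set $S$,
registers hold subsets of $S$ and oracles are fixed relations on $\PP(S)$. One
player chooses the guessed values, and an opponent resolves the forks. The
program \textbf{survives on $S$} if, for some oracles and initial contents,
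the first player can avoid rejection forever.
\end{definition}

\begin{lemma}\label{lem:prog}
From a program $\Pi$ one can compute in polynomial time an $\Lk$ formula
$\varphi_\Pi$, without nominals or dynamic transformations, with the following
properties. If $\varphi_\Pi$ holds at $(w,a)$, then $\Pi$ survives on
$N_w(a)$. If $\Pi$ survives on $S$, then $\varphi_\Pi$ is satisfiable in a
star on $S$.
\end{lemma}

\begin{proof}
Treat registers as atoms. Add an atom $at_j$ for each line $j$ and an atom $o$
for each oracle $O$. Translate a test $e$ into $e^*$ by replacing
$b\ne\emptyset$ with $\hat Nb$ and $O(\ell_O)$ with $[\ell_O]Ko$. Let
\[
\varphi_\Pi=\hat N\top\wedge at_0\wedge K\bigwedge_j(at_j\to\xi_j),
\]
where $\xi_j$ is, for the four forms of line $j$ respectively,
\[
[R\setminus\{r\}]\hat K\,at_{j'},\qquad
(e^*\to at_{j'})\wedge(\neg e^*\to at_{j''}),\qquad
at_{j'}\wedge at_{j''},\qquad\bot .
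\]
Suppose $\varphi_\Pi$ holds at $(w,a)$. Let $O(\bar X)$ be true iff $o$ holds
of $a$ at every $v\sim_aw$ with $\ext{\ell_O}_{v,a}=\bar X$. The formulas
$\xi_j$ allow the first player to keep track of a world $v\sim_aw$ such that
each register $r$ holds $\ext{r}_{v,a}$ and the atom of the current line is
true at $(v,a)$. So she never reaches a rejecting line.

Conversely, take the star on $S$ with one world for each possible content of
the registers. Let $o$ hold of the center iff the call $O(\ell_O)$ is true.
Let $at_j$ hold of the center iff rejection can be avoided from line $j$ with
these contents. Then $\varphi_\Pi$ holds at the initial contents.\qed
\end{proof}

\begin{proposition}\label{prop:lower}
Assume infinitely many two-valued features, and consider $\Lk$ formulas
without nominals or dynamic transformations.
\begin{enumerate}
\item Satisfiability is \textsc{3ExpTime}-hard over $\All$ and over $\Fin$.
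\item There are formulas of length polynomial in $k$ that are satisfiable in
$\Fin$, but only with at least $\exp_4(k)$ agents.
\end{enumerate}
\end{proposition}

\begin{proof}
We describe subroutines of size polynomial in $k$. Each rejects after a wrong
guess and otherwise terminates. An assignment is a guess followed by a test. A
register holding $\emptyset$ or $S$ serves as a bit. With $k$ bits, a program
can loop through all $z<2^k$.

A \emph{frame} is a tuple of $k$ subsets of $S$ whose membership map
$f:S\to\{0,1\}^k$ is onto. If it is stored in $r_1,\dots,r_k$, and $z$ in the
bits $z_1,\dots,z_k$, then $f^{-1}(z)$ is the value of
$\bigwedge_j(r_j\leftrightarrow z_j)$. Put $E=\exp_2(k)$. Relative to $f$,
code a number $x<E$ by the set
\[
x_f=\bigcup\{f^{-1}(z):\text{bit number }z\text{ of }x\text{ is }1\}.
\]
By looping through $z$, a program can check that a tuple is a frame and that a
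set is a code. In the same way, with a carry bit, it can check whether a coded
number is $0$ or $E-1$, and whether two coded numbers are equal or
consecutive, even when they are coded in different frames. By guessing and
checking, it can therefore loop through all $x<E$ while holding the codes of
$x$ and of the adjacent numbers in two frames.

Fix a finite alphabet. Constantly many oracles, on $k+1$ reserved registers,
assign a letter to each pair $(f,x_f)$. They thus assign a word $\omega_f$ of
length $E$ to each frame $f$, and the program can scan two such words side by
side. The pairs $(f,x_f)$ are all distinct, so every assignment of words to
frames arises from some oracles. In particular, for all large enough finite
$S$, there are oracles for which every word is some $\omega_f$.

1. Each language in \textsc{3ExpTime} is accepted by an alternating machine in
doubly exponential space \cite{CKS}. We may assume that its configurations are
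words of length $E$, with $k$ polynomial in the input length, that all
branches halt, and that non-halting configurations have two successors. Each
letter of a given successor is determined by the nearby letters of its
predecessor.

The program guesses a frame $f$ and checks that $\omega_f$ is the initial
configuration. It then repeats the following. It scans $\omega_f$ for the
control state. It idles forever if this state is accepting, and rejects if it
is rejecting. Otherwise one of the two transitions is selected, by a guess in
an existential state and by a fork in a universal state. The program guesses a
frame $f'$, checks that $\omega_{f'}$ is the selected successor, and replaces
$f$ by $f'$.

If the program survives on any set, the machine accepts. If the machine
accepts, the program survives on all large finite sets. Now apply
Lemma~\ref{lem:prog}.

2. Read the words as binary numbers, and let the program count through all
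$2^E$ of them in the same manner, and then idle. A further register $y$ starts
out as $S$. For each value of the counter, the program guesses
$y'\subseteq y$, forks to $y:=y'$ and $y:=y\setminus y'$, and rejects if $y$
is empty. (A similar splitting device appears in \cite{BDGGG}.) The opponent
can always keep the smaller part, so survival requires
$|S|\ge2^{2^E}=\exp_4(k)$. By splitting evenly, the program survives on all
large finite sets.\qed
\end{proof}

\subsection{Completeness and Complexity}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following hold for the language $\Lp$, which contains $\Lk$.
\begin{enumerate}
\item $\Hf$ is sound and weakly complete with respect to $\Fin$.
\item $\Hs$ is sound and strongly complete with respect to $\All$.
\item Validity over $\Fin$ and validity over $\All$ are in \textsc{3ExpTime}.
\item There is a polynomial $Q$ such that each $\varphi$ satisfiable in $\Fin$
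has, for every $n\ge\exp_4(Q(|\varphi|))$, a model with $n$ agents and
finitely many worlds.
\item If there are infinitely many two-valued features, then the two logics
differ, both are \textsc{3ExpTime}-complete, and $\exp_4$ in item 4 cannot be
replaced by $\exp_3$. This holds already for $\Lk$ without nominals and
dynamic transformations.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop:sound}. By Props.~\ref{prop:sound},
\ref{prop:cert} and \ref{prop:model}, a static formula is satisfiable in
$\All$ iff it is $\Hs$-consistent, iff it has a certificate. Likewise, it is
satisfiable in $\Fin$ iff it is $\Hf$-consistent, iff it has a finitary
certificate. With the first part of Prop.~\ref{prop:static}, this gives weak
completeness of both systems.

The class $\All$ is first-order definable, with sorts for worlds and agents,
and the truth conditions of static formulas are first-order. So $\Lp$ is
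compact over $\All$, and $\Hs$ is strongly complete.

By the second part of Prop.~\ref{prop:static}, we may take $m$ polynomial in
$|\varphi|$. Item 3 then follows from Prop.~\ref{prop:decide}. Item 4 follows
from Prop.~\ref{prop:model}, since adding isolated agents does not change what
is true of the others. Item 5 follows from Example~\ref{ex:shrink} and
Prop.~\ref{prop:lower}, as \textsc{3ExpTime} is closed under complement.\qed
\end{proof}

Weak completeness is the most that item 1 can offer. The set of all formulas
$\neg @_ij$, for distinct nominals $i,j$, has no model in $\Fin$, although
each of its finite subsets does.

The theorem relates to the systems $\mathsf F_n$ of \cite{LR} in two ways.
First, by item 4, a $\KDL$ formula is valid in all finite networks iff it is
valid for a single, computable number of agents. Second, item 2 gives strong
completeness of $\KDL$ for each fixed $n$ as a special case. Reserve nominals
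$i_1,\dots,i_n$. Let $\Theta_n$ consist of $i_1\vee\dots\vee i_n$ under all
finite prefixes of operators $K$, $N$ and $@_j$. Then a set $\Delta$ without
the reserved nominals has an $n$-agent model iff $\Delta\cup\Theta_n$ is
$\Hs$-consistent. In one direction, let the reserved nominals name the agents.
In the other, restrict a model of $\Delta\cup\Theta_n$ to the pairs reachable
by these operators, and add isolated agents if fewer than $n$ remain.

\section{Final Remarks}\label{sec:final}

We have shown that $\KDL$ can be axiomatized and decided without knowing the
number of agents. Learning updates let an agent compare sets of neighbors
across worlds. An operator for such comparisons yields reduction axioms that
do not depend on the size of the network, and one rule of descent captures all
that finiteness adds.

Several questions remain. Like the systems of \cite{LR}, ours use a larger
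language than that of $\KDL$, and we do not know of a natural axiomatization
within $\Lk$ itself. Nor do we know whether finitely many axiom schemes can
replace $\mathsf{Desc}$. Finally, the model of Prop.~\ref{prop:model} keeps
unused agents out of sight and is built only to a bounded depth. The first
device is unavailable with the modality ``for all agents'', and the second
with common knowledge. Our results leave open whether $\KDL$ with either
addition is decidable over finite networks.

\begin{thebibliography}{99}
\bibitem{ABN} Andr\'eka, H., van Benthem, J., N\'emeti, I.: Modal languages
and bounded fragments of predicate logic. J. Philos. Logic 27 (1998)
\bibitem{BF} Balbiani, P., Fern\'andez Gonz\'alez, S.: Indexed frames and
hybrid logics. In: Advances in Modal Logic 13 (2020)
\bibitem{BvB} Baltag, A., van Benthem, J.: A simple logic of functional
dependence. J. Philos. Logic 50 (2021)
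\bibitem{BCRS} Baltag, A., Christoff, Z., Rendsvig, R.K., Smets, S.: Dynamic
epistemic logics of diffusion and prediction in social networks. Studia Logica
107 (2019)
\bibitem{BDGGG} Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., Godbole,
A.A.: Controlling a population. Log. Methods Comput. Sci. 15(3) (2019)
\bibitem{BS} Brotherston, J., Simpson, A.: Sequent calculi for induction and
infinite descent. J. Logic Comput. 21 (2011)
\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation.
J. ACM 28 (1981)
\bibitem{CH} Christoff, Z., Hansen, J.U.: A logic for diffusion in social
networks. J. Applied Logic 13 (2015)
\bibitem{CHP} Christoff, Z., Hansen, J.U., Proietti, C.: Reflecting on social
influence in networks. J. Logic Lang. Inform. 25, 299--333 (2016)
\bibitem{Fiuk} Fiuk, O.: Random models and the guarded fragment.
arXiv:2601.05247 (2026)
\bibitem{GS} Gurevich, Y., Shelah, S.: Random models and the G\"odel case of
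the decision problem. J. Symbolic Logic 48 (1983)
\bibitem{LJB} Lee, C.S., Jones, N.D., Ben-Amram, A.M.: The size-change
principle for program termination. In: POPL (2001)
\bibitem{ALR} Occhipinti Liberman, A., Achen, A., Rendsvig, R.K.: Dynamic
term-modal logics for first-order epistemic planning. Artificial Intelligence
286, 103305 (2020)
\bibitem{LR} Occhipinti Liberman, A., Rendsvig, R.K.: Dynamic term-modal logic
for epistemic social network dynamics (extended version). arXiv:1908.09658
(2019)
\bibitem{Pit} Piterman, N.: From nondeterministic B\"uchi and Streett automata
to deterministic parity automata. Log. Methods Comput. Sci. 3(3) (2007)
\bibitem{Sano} Sano, K.: Axiomatizing epistemic logic of friendship via tree
sequent calculus. arXiv:1704.07149 (2017)
\bibitem{SLG} Seligman, J., Liu, F., Girard, P.: Facebook and the epistemic
logic of friendship. In: TARK (2013)
\bibitem{Zie} Zielonka, W.: Infinite games on finitely coloured graphs with
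applications to automata on infinite trees. Theoret. Comput. Sci. 200 (1998)
\end{thebibliography}
\end{document}
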